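\documentclass[12pt,leqno]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\bibpunct[:]{(}{)}{,}{a}{}{,}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\Large\bf Stable Matchings and Endless Change\\[3pt] in the Sequential Learning of Grammar}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Grammar from a sequence of choices}

A speaker often has several forms available for what she wants to say, and some come to mind before others. Does this order affect the grammar that her community ends up with? Could it keep the community from ending up with any grammar?

\citet{wse}, henceforth WSE, provide a setting in which to ask. In their Sequential Model a speaker goes through the grammatical relations one at a time, subject first. She accepts each with a probability given by her message's share of its past uses. WSE argue that the most probable message takes over the first relation and the runner-up takes the second. But they give every message and every speaker the same sequence, although the first construction that comes to mind for an agent need not be the first for a location. We ask what happens when the order varies.

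Suppose first that each message has its own \textsc{list} of forms, and that the payoff of an utterance may depend on both message and form. We assume no forgetting, and no exact ties between messages competing for a form. The grammars that emerge with positive probability then turn out to be exactly the \textsc{stable matchings} of \citet{gs}. For almost all payoffs the language cannot settle into free variation either, so it reaches a stable matching or it never settles (Section \ref{which}). We give a condition under which convergence is certain. It covers WSE's common sequence, and also arbitrary lists with equal payoffs (Section \ref{certain}).

Our main result is that the language may indeed never settle. We exhibit five messages and five forms with a single stable matching, one that gives every message its first choice. With positive probability the language never finds it. Instead a chain shift travels around the system forever, and the logarithms of the times of successive shifts have ratios tending to the golden ratio (Section \ref{chain}). When the order varies with the speaker, matters can be worse. In an example with three speakers and equal payoffs, convergence fails with probability one (Section \ref{speakers}). All proofs are in the appendices.

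\section{Components of the model}

\subsection{Lists and payoffs}

There are finitely many messages $i$, with probabilities $p_i>0$, and finitely many forms $g$. The forms may be thought of as grammatical relations. Each message has a list of distinct forms. We call $(i,g)$ a \textsc{pair} if $g$ is on the list of $i$, and we write $h<_i g$ if $h$ comes before $g$ on that list. Each pair has a payoff $\pi_{ig}>0$ and a count $c_{ig}$, with start value $c^0_{ig}>0$. Speakers use the Harley-Roth-Erev (HRE) formula \citep{harley,re}:
\begin{equation}\label{hre}
x_{ig}=\frac{c_{ig}}{N_g},\qquad N_g=\sum_j c_{jg}+\alpha_g .
\end{equation}
Here $\alpha_g\ge0$. We require $\alpha_g>0$ if $g$ is on fewer than two lists, so that $0<x_{ig}<1$ always. A superscript $k$ gives the value after $k$ trials.

WSE let payoffs vary with message, scene and speaker in their General Model. Dependence on the form is our addition. It allows an unusual way of saying something to leave a stronger trace than the obvious way, as in the \textsc{extravagance} of \citet{hasp}.

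\subsection{A production algorithm for the Model with Lists}

\textbf{Step 1. Select a message.} Message $i$ is drawn with probability $p_i$.

\lead{Step 2. Go down its list.} On reaching form $g$, the speaker utters it with probability $x_{ig}$ and otherwise moves on. If she exhausts the list, the trial fails.

\lead{Step 3. Update the history.} If she utters $g$, then $\pi_{ig}$ is added to $c_{ig}$. No other count changes.

\medskip
With identical lists and unit payoffs this is the Sequential Model. The probabilities that a speaker with message $i$ reaches $g$, and that she utters it, are
\begin{equation}\label{rq}
r_{ig}=\prod_{h<_i g}(1-x_{ih})=1-\sum_{h<_i g}q_{ih},\qquad q_{ig}=r_{ig}x_{ig}.
\end{equation}
The \textsc{weight} of a pair is $w_{ig}=p_i\pi_{ig}$. It is part of the model that there are no ties: $w_{ig}\ne w_{jg}$ for $i\ne j$.

\subsection{Stable grammars}

A \textsc{grammar} is a set of pairs in which no message and no form occurs twice. A language history \textsc{converges} to a grammar if $q^k_{ig}\to1$ for its pairs and $q^k_{ig}\to0$ for all others. The history ends in \textsc{free variation} if all the $q^k_{ig}$ converge and some limit lies strictly between 0 and 1. There are no other kinds of limit, since $\sum_g q_{ig}\le1$ and $\sum_i q_{ig}\le1$.

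A pair $(i,g)$ \textsc{blocks} a grammar if both of the following hold:
\begin{itemize}
\item $i$ has no form in the grammar, or tries $g$ before its own form;
\item $g$ has no message in the grammar, or has a message $j$ with $w_{jg}<w_{ig}$.
\end{itemize}
A grammar is \textsc{stable} if no pair blocks it. This is a stable matching in which messages rank forms by their lists and forms rank messages by weight. It is also the weak bidirectional optimality of \citet{blutner}, with the two directions allowed to use unrelated rankings.

\citet{gs} showed that the following \textsc{deferred acceptance} procedure ends in a stable matching. A message without a form applies to the first form on its list that has not rejected it. A form with two applicants keeps the one of greater weight and rejects the other. This repeats until no application is possible. We call the result $\mu$.

\subsection{Relation to other proposals}

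WSE state no theorem about the Sequential Model. \citet{shearer} proves convergence to an optimal signaling system for a sequential learner in Lewis games with $N$ states and $N$ signals. We claim no novelty for identical lists with unit payoffs.

The closest mathematical work is on matching markets. If forms are regarded as players, then $\sum_i w_{ig}r_{ig}x_{ig}$ is the payoff in the stable matching game of \citet{es}, who show that its pure equilibria are the stable matchings. They prove that exponential weights learning converges locally in all markets, and globally in \textsc{hierarchical} ones. These are the markets whose two sides can be numbered so that the $n$th members prefer each other to all later ones \citep{eeck}. Our Theorem \ref{t1} is the HRE counterpart of their results for general markets, and its proof shows that every mixed equilibrium is linearly unstable. Theorem \ref{t2} gives global convergence in a class strictly larger than the hierarchical one. Both proofs use ideas familiar from \citet{beggs} and \citet{hp}, whose assumption of positive payoffs at every trial fails here.

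It has long been known that blocking pairs can be satisfied in an order that cycles \citep{knuth,ack}. But satisfying them in random order leads to stability with probability one \citep{rv}, and learning rules with built-in experimentation have been designed that succeed in general markets \citep{es,sfm}. Theorem \ref{t3} shows that the randomness of HRE learning is not enough, although every pair keeps a positive probability at every trial. We know of no earlier proof that a standard reinforcement rule can cycle forever in a matching market. Cycles with ever longer stages go back to \citet{shapley}. \citet{bp} show that a cycle from which no improving move leads away attracts the replicator dynamic, but our cycle has such a move at every stage. The example of Section \ref{speakers} is a relative of the three-player game of \citet{jordan}.

\section{The emergence of stable grammars}

\subsection{Result (i): which grammars can emerge}\label{which}

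Take WSE's scene of a cat drinking milk, with probability 0.6 for the drinker message and 0.4 for the drinkee. Let the drinker try \textsc{subj} before \textsc{obj}, and the drinkee \textsc{obj} before \textsc{subj}. With unit payoffs the only stable grammar has \textit{Cat drink} and \textit{Drink milk}. If second choices have payoff 2, then the inverse grammar, with \textit{Milk drink} and \textit{Drink cat}, is stable too. The theorem says that either can then emerge.

\begin{thrm}\label{t1}
{\bf (Stable Grammars)}

In the Model with Lists, for any start values and any $\alpha_g$,

a) the history converges to each stable grammar with positive probability,

b) it converges to a grammar that is not stable with probability 0,

c) it ends in free variation with probability 0, provided the payoffs lie outside a Lebesgue null set that depends only on the lists and message probabilities.
\end{thrm}

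\noindent
See Appendix \ref{A} for a proof. The idea is that the counts of a form grow at relative rates proportional to $w_{ig}r_{ig}$. A message can therefore take over a form when it has the greater weight and also gets far enough down its list to try that form. These are the two clauses in the definition of blocking.

\subsection{Result (ii): when convergence is certain}\label{certain}

Let $(i,g)$ and $(j,h)$ be pairs of $\mu$. Say that $g$ \textsc{envies} $h$ if $(j,g)$ is a pair and $w_{jg}>w_{ig}$. An \textsc{envy cycle} is a cyclic sequence of forms, each envying the next.

\begin{thrm}\label{t2}
{\bf (Learning as Deferred Acceptance)}

In the Model with Lists, for any start values and any $\alpha_g$,

a) almost surely $x^k_{jg}\to0$ whenever $g$ rejects $j$ in deferred acceptance,

b) if there is no envy cycle, the history converges to $\mu$ almost surely,

c) if there is an envy cycle, then the parts of the lists that come after the forms assigned by $\mu$ can be reordered so that convergence to $\mu$ has probability less than 1.
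\end{thrm}

\noindent
See Appendix \ref{B} for a proof. Deferred acceptance never consults the parts of the lists mentioned in c). So b) is the best possible guarantee that ignores them.

If $g$ envies $h$, with $i$ and $j$ as above, then stability gives $h<_j g$. Hence there is no envy cycle when all lists follow a common order. Nor is there one when payoffs never increase along a list, for then $w_{jh}\ge w_{jg}>w_{ig}$. In particular, with unit payoffs the messages in effect choose in order of probability, each taking the first form on its list that is still free. Any failure of convergence in this model requires some later choice to be more strongly reinforced than an earlier one.

In a hierarchical market a form envies only forms with smaller numbers, so b) applies. It also applies to the lists $(b,a)$, $(b)$, $(a,c,b)$ for messages $1,2,3$, with $w_{1a}>w_{3a}$ and $w_{3b}>w_{2b}>w_{1b}$. Here $\mu=\{(1,a),(2,b),(3,c)\}$, and the only envy is that of $b$ for $c$. This market is not hierarchical, since no message and form rank each other first.

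\section{Languages that never settle}

\subsection{The Chain Shift model}\label{chain}

One might expect convergence to be certain whenever there is just one stable grammar. The following model shows otherwise. It has five equally probable messages and five forms, both labeled $0,1,2,3,*$. The numbers are read modulo 4.
\begin{equation}\label{ring}
\begin{array}{c|c|c}
\text{message}&\text{list}&\text{payoffs}\\ \hline
j=0,1,2,3& j,\ \ *,\ \ j+1,\ \ j-1& 1,\ \ \theta_j,\ \ 2,\ \ 8\\
{*}&*&1
\end{array}
\end{equation}
The $\theta_j$ are any four distinct numbers in $(1,1.1]$. The grammar $\mu$ gives each message the form with the same label. Let $S_n$ be the grammar in which messages $n$ and $n+1$ have exchanged forms, as in Table \ref{tab}.

\begin{table}[h]\centering
\begin{tabular}{l|ccccc}
message&0&1&2&3&$*$\\ \hline
form in $S_0$&\bf1&\bf0&2&3&$*$\\
form in $S_1$&0&\bf2&\bf1&3&$*$\\
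form in $S_2$&0&1&\bf3&\bf2&$*$\\
form in $S_3$&\bf3&1&2&\bf0&$*$
\end{tabular}
\caption{The stages of the chain shift. After $S_3$ comes $S_4=S_0$.}\label{tab}
\end{table}

\begin{thrm}\label{t3}
{\bf (Endless Change)}

In the Chain Shift model, for any start values and any $\alpha_g$,

a) $\mu$ is the only stable grammar,

b) with positive probability the language passes through $S_0,S_1,S_2,\ldots$ forever, in the following sense. There are times $k_n\to\infty$ with
\[
\frac{\log k_{n+1}}{\log k_n}\to\frac{1+\sqrt5}{2}
\]
such that, for every $\epsilon>0$, the distance between $q^k$ and the indicator of $S_n$ tends to 0 as $n\to\infty$, uniformly over $k_n^{1+\epsilon}\le k\le k_{n+1}^{1-\epsilon}$,

c) statement b) also holds when message $*$ and form $*$ are removed, leaving four equally probable messages with lists of length three.
\end{thrm}

\noindent
See Appendix \ref{C} for a proof.

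What keeps the shift going? In $S_0$, message 1 is using its last choice. On the way there it keeps trying form 2, where it earns twice as much as message 2, and in time it captures that form. This releases form 0, which returns to message 0. That in turn releases form 1. If form 1 now returned to message 1, the stable grammar would be restored. But message 2 has just lost its form, it earns 8 with form 1, and it gets there first. The result is $S_1$. The displaced messages also gain on form $*$, but too slowly to capture it before the shift moves on.

The golden ratio arises as follows. Put $T_n=\log k_n$. The pair that ends stage $S_n$ fell out of use at $k_{n-2}$, when the logarithm of its count was about $T_{n-2}$. From $k_n$ onward this logarithm grows twice as fast as $\log k$. So it catches up when $T_{n-2}+2(T_{n+1}-T_n)\approx T_{n+1}$, which is the Fibonacci recursion for the stage lengths $T_{n+1}-T_n$.

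The shifts thus become extremely rare, and our proof gives only a very small lower bound on the probability in b). The theorem limits what the learning rule can guarantee. It does not estimate rates of change in human languages.

\subsection{Speaker diversity in the order of choices}\label{speakers}

WSE report that speakers with different message probabilities still arrive at a shared convention. Differences in order are another matter. In the \textsc{Three Speakers} model there are two messages, three forms and unit payoffs. Each trial has one of three speakers, chosen uniformly and independently of the message. Whatever their message, they try the forms in the respective orders
\[
(0,1,2),\qquad(1,2,0),\qquad(2,0,1),
\]
the orders of Condorcet's voting paradox. All three use the same counts in (\ref{hre}).

\begin{thrm}\label{t4}
{\bf (No Convention)}

Suppose $1/3<p_1<2/3$ in the Three Speakers model. Then, for any start values and any $\alpha_g$, almost surely the vector of HRE probabilities $x^k_{ig}$ has no limit.
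\end{thrm}

\noindent
See Appendix \ref{D} for a proof. Two of the three speakers try $g-1$ before $g$. So whichever message holds form $g-1$, the other has the advantage at form $g$, and three forms cannot alternate between two messages. For $p_1\ne1/2$, any one of these speakers alone would converge by Theorem \ref{t2}.

\section{Conclusion}

When messages have their own lists, sequential reinforcement learning becomes a matching process. Its possible grammars are the stable matchings, and a common order is one of several conditions that make the outcome certain. Without such a condition, fixed preferences and a fixed learning rule can produce change without end. We have not determined whether this can happen with lists of length two, whether the exceptional payoffs in Theorem \ref{t1}c) really occur, or what forgetting does to the chain shift.

\appendix
\section*{Appendices}

\section{Stable grammars: proof and lemmas}\label{A}

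Let $\mathcal F_k$ be generated by the first $k$ trials. Since $0<x_{ig}<1$, every finite sequence of pairs has positive probability of being uttered.

\lead{Proof of Theorem \ref{t1}:} Statement a) is Lemma \ref{reach} below. For b), suppose the limit in Lemma \ref{limit} is a grammar. Then $Y_g$ is the weight of the pair containing $g$, or 0 if there is none. A blocking pair would have $\bar r_{ig}=1$ and $w_{ig}>Y_g$, contrary to (\ref{eq}). Statement c) follows from Lemmas \ref{limit}, \ref{count} and \ref{mixed}. $\blacksquare$

\medskip
The first lemma is a standard martingale device for reinforced processes.

\begin{lem}\label{log}
Define $e^k_{ig}$ by
\begin{equation}\label{logeq}
\log c^k_{ig}=\log c^0_{ig}+w_{ig}\sum_{l<k}\frac{r^l_{ig}}{N^l_g}+e^k_{ig}.
\end{equation}
The errors $e^k_{ig}$ are almost surely bounded. There is a constant $K$ such that, with probability at least $1/2$, $|e^k_{ig}|\le K$ for all pairs and all $k$. The same $K$ works for all larger start values. Moreover, almost surely,
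\begin{equation}\label{compare}
\begin{aligned}
\liminf r^k_{ig}>0&\ \Longrightarrow\ c^k_{ig}\to\infty,\\
\liminf\,(w_{ig}r^k_{ig}-w_{jg}r^k_{jg})>0&\ \Longrightarrow\ c^k_{jg}/c^k_{ig}\to0.
\end{aligned}
\end{equation}
\end{lem}
{\bf Proof:} Let $J_l$ indicate that $(i,g)$ is uttered at trial $l+1$, and put $a_l=\pi_{ig}/c^l_{ig}$. Then $\E[a_lJ_l\mid\mathcal F_l]=w_{ig}r^l_{ig}/N^l_g$, and
\[
\sum_l a_l^2J_l\ \le\ V=\sum_{n\ge0}\frac{\pi_{ig}^2}{(c^0_{ig}+n\pi_{ig})^2}<\infty .
\]
So the martingale $M^k=\sum_{l<k}(a_lJ_l-\E[a_lJ_l\mid\mathcal F_l])$ has second moment at most $V$. Doob's inequality gives $P(\sup_k|M^k|>\lambda)\le V/\lambda^2$. The increment of $\log c_{ig}$ is $J_l\log(1+a_l)$, so $|e^k_{ig}-M^k|\le V/2$. As $V$ decreases with the start value, the claims about the errors follow. Finally $N^l_g=O(l)$, so $\sum_l1/N^l_g=\infty$, and (\ref{logeq}) gives (\ref{compare}). $\blacksquare$

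\begin{lem}\label{reach}
The history converges to any given stable grammar $\nu$ with positive probability.
\end{lem}
{\bf Proof:} Call a state \textit{good} if $x_{ig}\ge1-\eta$ for all $(i,g)\in\nu$. Take a good state and $(i,g)\in\nu$. By stability, each form before $g$ on the list of $i$ belongs to another message. Hence $r_{ig}\ge(1-\eta)^G$, where $G$ is the number of forms. Any rival $j$ for $g$ either has $w_{jg}<w_{ig}$, or has its own form before $g$, in which case $r_{jg}\le\eta$. So we can fix $\eta>0$ such that $w_{ig}r_{ig}-w_{jg}r_{jg}\ge\eta$ in all these cases.

With positive probability the history begins with $n$ utterances of each pair of $\nu$. Restart it there. With probability at least $1/2$ the subsequent errors are at most $K$. On this event, if all states from the restart to $k-1$ are good, then
\[
\frac{c^k_{jg}}{c^k_{ig}}\le\frac{e^{2K}c^0_{jg}}{n\pi_{ig}},\qquad
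\frac{\alpha_g}{c^k_{ig}}\le\frac{\alpha_g}{n\pi_{ig}}\qquad\text{for }(i,g)\in\nu,\ j\ne i.
\]
For large $n$, induction shows that all states from the restart on are good. By (\ref{compare}), $x_{ig}\to1$ for all $(i,g)\in\nu$, and therefore $q_{ig}\to1$. If a message has no form in $\nu$, then every form on its list belongs to another message, so its utterance probabilities tend to 0. $\blacksquare$

\medskip
Given numbers $\bar q_{ig}\ge0$ with $\sum_g\bar q_{ig}\le1$, put
\[
\bar r_{ig}=1-\sum_{h<_ig}\bar q_{ih},\qquad \bar y_{ig}=w_{ig}\bar q_{ig},\qquad Y_g=\sum_i\bar y_{ig}.
\]
Call $\bar q$ an \textit{equilibrium} if, for every pair,
\begin{equation}\label{eq}
w_{ig}\bar r_{ig}\le Y_g,\quad\text{with equality when }\bar q_{ig}>0.
\end{equation}
Call it \textit{mixed} if some entry lies strictly between 0 and 1.

\begin{lem}\label{limit}
Almost surely, if $q^k\to\bar q$, then $\bar q$ is an equilibrium, $c^k_{ig}/k\to\bar y_{ig}$, and $c^k_{ig}=k^{o(1)}$ whenever $\bar r_{ig}=0<Y_g$.
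\end{lem}
{\bf Proof:} The increments of $c_{ig}$ are bounded and have conditional mean $w_{ig}q^k_{ig}$. The strong law for martingales gives $c^k_{ig}/k\to\bar y_{ig}$, and so $N^k_g/k\to Y_g$. If $Y_g>0$, then (\ref{logeq}) gives
\[
\log c^k_{ig}/\log k\ \to\ w_{ig}\bar r_{ig}/Y_g .
\]
This limit is at most 1, and it equals 1 when $\bar q_{ig}>0$. If $Y_g=0<\bar r_{ig}$, the same quotient would tend to infinity, which is impossible. $\blacksquare$

\medskip
For an equilibrium, let $U$ be the set of pairs with $\bar q_{ig}>0$, and $L$ the set with $\bar r_{ig}>0$. Then $U\subseteq L$, and $L$ consists of an initial segment of each list. By (\ref{eq}), for pairs in $L$ we may define $\bar x_{ig}=\bar y_{ig}/Y_g$, and we have $\bar q_{ig}=\bar r_{ig}\bar x_{ig}$. Thus the barred quantities satisfy (\ref{rq}) on $L$.

\begin{lem}\label{count}
For almost all payoffs there are at most countably many equilibria.
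\end{lem}
{\bf Proof:} Fix $U$, and for each form $g$ occurring in it choose a pair $(b(g),g)\in U$. An equilibrium with this $U$ is determined by $(\bar x_{ig})_{(i,g)\in U}$, a point of a product of open simplices. The dimension $d$ of this product is the number of unchosen pairs in $U$. If $d=0$ there is at most one such equilibrium. Otherwise consider, on the open set where all $r_{ig}$ with $(i,g)\in U$ are positive, the smooth map
\[
x\mapsto\big(r_{ig}(x)/r_{b(g)g}(x)\big)\in\mathbb R^d,
\]
indexed by the unchosen pairs. By (\ref{eq}) it sends every such equilibrium to $(w_{b(g)g}/w_{ig})$. By Sard's theorem this is a regular value for almost all payoffs, and then its preimage is discrete. There are finitely many sets $U$. $\blacksquare$

\medskip
We use the following special case of \citet[Theorem 2.2.4]{rt}, which extends \citet{pem}.

\lead{Nonconvergence Theorem.} \textit{Let the adapted sequence $y^k\in\mathbb R^d$ satisfy
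\begin{equation}\label{sa}
y^{k+1}-y^k=\frac1{k+1}\big(F(y^k)+\xi^{k+1}+\rho^{k+1}\big),
\end{equation}
where the $\xi^k$ are bounded martingale differences and the $\rho^k$ are adapted. Let $F$ be $C^2$ near a zero $\bar y$, and let $DF(\bar y)$ have an eigenvalue with positive real part. Let $\Pi$ be the spectral projection for all such eigenvalues. Suppose that almost surely on an event $\Gamma$ we have $\sum\|\rho^k\|^2<\infty$ and $\liminf\E[\|\Pi\xi^{k+1}\|^2\mid\mathcal F_k]>0$. Then $P(\Gamma\cap\{y^k\to\bar y\})=0$.}

\begin{lem}\label{mixed}
For every mixed equilibrium $\bar q$, the event $\Gamma=\{q^k\to\bar q\}$ has probability 0.
\end{lem}
{\bf Proof:} Let $y^k=(c^k_{ig}/k)_{(i,g)\in L}$. For $y\in\mathbb R^L$ near $\bar y$, define
\[
x_{ig}(y)=\frac{y_{ig}}{\sum_{j:(j,g)\in L}y_{jg}},\qquad
f_{ig}(y)=w_{ig}\,x_{ig}(y)\prod_{h<_ig}(1-x_{ih}(y)),
\]
and put $f=0$ elsewhere. Then $f$ is smooth near $\bar y$ and $f(\bar y)=\bar y$. Equation (\ref{sa}) holds with $F(y)=f(y)-y$ and with $\xi^{k+1}$ the centered increment of the counts. The remainder comes from omitting $\alpha_g$ and the counts outside $L$. By Lemma \ref{limit}, on $\Gamma$ it is $O(k^{-3/4})$, and $y^k\to\bar y$.

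\lead{An unstable direction.} The map $f$ preserves the subspace $\mathbb R^U$. There, in the coordinates $\log y_{ig}$, we have $Df(\bar y)-I=R-X$, where
\[
X_{ig,jh}=\delta_{gh}\,\bar x_{jh},\qquad R_{ig,jh}=\frac{\partial\log r_{ig}}{\partial\log y_{jh}}(\bar y).
\]
Rescaling all the counts of one form does not change $r$, so $RX=0$. A left eigenvector of $R$ with nonzero eigenvalue is therefore annihilated by $X$. Hence every nonzero eigenvalue of $R$ is an eigenvalue of $DF(\bar y)$ on $\mathbb R^U$.

For pairs in $U$, draw an arrow $(i,g)\to(j,h)$ when $h<_ig$ and $(i,h)\in U$. In that case $0<\bar x_{ih}<1$, since $\bar r_{ig}>0$. The nonzero entries of $R$ are exactly those on arrows, and they are
\[
R_{ig,ih}=-\bar x_{ih}<0,\qquad R_{ig,jh}=\frac{\bar x_{ih}\bar x_{jh}}{1-\bar x_{ih}}>0\quad(j\ne i).
\]

The arrows contain a cycle. To see this, call a form \textit{shared} if it occurs in at least two pairs of $U$, and let $U'$ consist of the pairs of $U$ with $\bar r_{ig}<1$. Some form is shared, because $\bar q$ is mixed. By (\ref{eq}) and the absence of ties, each shared form occurs in $U'$. If $(i,g)\in U'$, then some $h<_ig$ has $0<\bar x_{ih}<1$ and so is shared. Thus every member of the nonempty set $U'$ has an arrow into $U'$.

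Let $n$ be the least length of a closed walk. There are no loops, so $n\ge2$. Suppose a negative arrow $(i,g)\to(i,h)$ is followed by $(i,h)\to(j,h')$. Then $h'<_ih<_ig$ and $(i,h')\in U$, so the single arrow $(i,g)\to(j,h')$ can replace the two. Closed walks of length $n$ therefore have only positive arrows. Consequently
\[
\tr R=0,\qquad\tr R^2\ge0,\qquad\tr R^n>0 .
\]
If no eigenvalue of $R$ had positive real part, the first relation would make them all purely imaginary. The second would then make them all zero, contradicting the third. So $R$ has an eigenvalue $\lambda$ with positive real part.

\lead{Noise in that direction.} On $\Gamma$, the conditional law of the increment of the counts tends to the law of a vector $Z\in\mathbb R^U$. This vector is $\pi_{ig}$ times the $(i,g)$ unit vector with probability $p_i\bar q_{ig}$, and is 0 otherwise. Let $W$ be the span of the differences of its possible values. If $P(Z=0)>0$, then $W=\mathbb R^U$. If $P(Z=0)=0$, then $W$ is the hyperplane $\sum y_{ig}/\pi_{ig}=0$. In the latter case each message has an unshared form in $U$, so $\sum f_{ig}(y)/\pi_{ig}=1$ for all $y\in\mathbb R^U$ near $\bar y$.

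In both cases $Df(\bar y)$ maps $\mathbb R^U$ into $W$. So $W$ contains the real and imaginary parts of an eigenvector for $1+\lambda$, and $\Pi$ does not vanish on $W$. Thus $\Pi Z$ has positive variance, and the Nonconvergence Theorem applies. $\blacksquare$

\section{Learning as deferred acceptance: proof}\label{B}

{\bf Proof of Theorem \ref{t2}:} For a), use induction on the rejections. When $g$ rejects $j$ in favor of $i$, every form before $g$ on the list of $i$ has already rejected $i$. So $r_{ig}\to1$. Since $w_{ig}>w_{jg}$, (\ref{compare}) gives $x_{jg}\to0$.

For b), statement a) shows that $r_{ig}\to1$ for $(i,g)\in\mu$, and that messages without a form in $\mu$ are expressed with probability tending to 0. It remains to show that $x_{ig}\to1$ for $(i,g)\in\mu$. As there is no envy cycle, we may assume this for every form that $g$ envies. Let $j\ne i$ have $g$ on its list. If $w_{jg}>w_{ig}$, then by stability $(j,h)\in\mu$ for some $h<_jg$. Then $g$ envies $h$, so $x_{jh}\to1$ and $r_{jg}\to0$. Otherwise $w_{jg}<w_{ig}$. In either case (\ref{compare}) gives $c_{jg}/c_{ig}\to0$. It also gives $c_{ig}\to\infty$, so $x_{ig}\to1$.

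For c), take distinct forms $g_1,\ldots,g_n$, each envying the next cyclically, with $(i_l,g_l)\in\mu$. On the list of $i_{l+1}$ the form $g_l$ comes after $g_{l+1}$. Move it to the place immediately after $g_{l+1}$. Let $\nu$ be $\mu$ with the pairs $(i_l,g_l)$ replaced by the pairs $(i_{l+1},g_l)$. In passing from $\mu$ to $\nu$, no form loses weight and no message drops more than one place. So a pair blocking $\nu$ is not in $\mu$, and it blocks $\mu$ too. Hence $\nu$ is stable, and it has positive probability by Theorem \ref{t1}a). $\blacksquare$

\section{The Chain Shift model: proof and lemma}\label{C}

We measure time by $\tau$, meaning trial $\lfloor e^\tau\rfloor$, and work with the \textit{log counts}
\[
H_g=\log c_{g,g},\quad A_g=\log c_{g-1,g},\quad B_g=\log c_{g+1,g},\quad
H_*=\log c_{*,*},\quad D_j=\log c_{j,*}.
\]
Form $g$ has $H_g,A_g,B_g$, with payoffs $1,2,8$. Form $*$ has $H_*$ and the $D_j$. The numbered messages meet the log counts in these orders:
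\[
\begin{array}{ll}
0:\ H_0,\ D_0,\ A_1,\ B_3\qquad&1:\ H_1,\ D_1,\ A_2,\ B_0\\
2:\ H_2,\ D_2,\ A_3,\ B_1&3:\ H_3,\ D_3,\ A_0,\ B_2 .
\end{array}
\]
We write $x(C)$ and $r(C)$ for the values of $x$ and $r$ at the pair with log count $C$.

The history is in \textit{position $0$ at scale $T$} if, at time $1.1T$,
\begin{equation}\label{pos}
\begin{gathered}
0.45T\le A_2\le0.7T,\qquad0.5T\le A_3\le0.7T,\qquad0.99T\le A_0\le1.01T,\\
H_0,\ H_1,\ B_1,\ B_2,\ B_3\le1.06T,\\
D_0\le T,\qquad D_1\le0.65T,\qquad D_2\le0.75T,\qquad D_3\le T.
\end{gathered}
\end{equation}
Position $n$ is defined by adding $n$ to every subscript.

\lead{Proof of Theorem \ref{t3}:} In a stable grammar every form $g$ has a message, or else $(g,g)$ would block. So all five messages have forms, and message $*$ has form $*$. If message $j$ had form $j\pm1$, then $(j,*)$ would block, since $\theta_j>1$. This proves a).

For b), take a large integer $m$ and define $T_0$ by $1.1T_0=\log m$. Prescribe the first $m$ utterances as follows. The pairs of $A_2$ and $A_3$ are each uttered $\lceil e^{0.6T_0}\rceil$ times, and the pair of $A_0$ is uttered $\lceil e^{T_0}\rceil$ times. The other utterances are divided as evenly as possible among the five pairs of $S_0$. This has positive probability, and it puts the history in position 0 at scale $T_0$.

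Restart (\ref{logeq}) at trial $m$. With probability at least $1/2$ all later errors are at most $K$. We work on this event, and the rest of the argument is deterministic. The following facts hold from trial $m$ on, with constants that depend neither on $m$ nor on the history.
\begin{itemize}
\item[(F1)] Every log count is nondecreasing and lies between $-O(1)$ and $\tau+O(1)$.
\item[(F2)] Let $C$ be a log count with payoff $\pi$, and $H$ the log count with payoff 1 of the same form. Over any interval on which $r^-\le r(C)\le r^+$, their increments satisfy
\[
\pi r^-\Delta H-O(1)\ \le\ \Delta C\ \le\ \pi r^+\Delta H+O(1).
\]
\item[(F3)] The largest log count of each form is $\tau+O(\log\tau)$.
\end{itemize}
(F1) is clear, and (F2) follows from (\ref{logeq}) because $r(H)=1$. (F3) holds by construction for $m\le k\le2m$. For $k>2m$, apply (\ref{logeq}) to $H$ and use that $N_g$ is nondecreasing. This gives $k/(10N^k_g)\le\tau+O(1)$, and (F3) follows.

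The model is unchanged by adding 1 to the numerical labels, except for the $\theta_j$, about which we now use only $\theta_j\le1.1$. So for large $m$ we can apply Lemma \ref{shift} below repeatedly. The history is in position $n$ at a scale $T_n$, where $\lambda_n=T_{n+1}/T_n\in[1.5,1.75]$. Also $q$ is within $o(1)$ of the indicator of $S_n$ throughout $[T_n+3\sqrt{T_{n-1}},\,T_{n+1}-\sqrt{T_n}]$. Put $k_n=\lfloor e^{T_n}\rfloor$.

Three successive applications of (\ref{carry}) show that, at time $1.1T_n$, we have $A_{n+2}=T_{n-2}+0.2T_n+o(T_n)$. Hence
\[
T_{n+1}=2T_n-T_{n-2}+o(T_n),\qquad\lambda_n=2-\frac1{\lambda_{n-1}\lambda_{n-2}}+o(1).
\]
The lower and upper limits $a$ and $b$ of $\lambda_n$ thus satisfy $a\ge2-a^{-2}$ and $b\le2-b^{-2}$. Both exceed 1, and $z^3-2z^2+1=(z-1)(z^2-z-1)$. So $b\le(1+\sqrt5)/2\le a$, which proves b).

For c), omit $H_*$ and the $D_j$ from this proof and from the lemma. $\blacksquare$

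\begin{lem}\label{shift}
Suppose (F1)--(F3) hold from time $t=1.1T$ on, and the history is in position 0 at scale $T$. Put
\[
T'=2t-A_2(t)\in[1.5T,\,1.75T],\qquad t'=1.1T'.
\]
If $T$ is large enough, the history is in position 1 at scale $T'$. The vector $q$ is within $O(T^{-2})$ of the indicator of $S_0$ on $[t,T'-\sqrt T]$, and of the indicator of $S_1$ on $[T'+3\sqrt T,t']$. Up to errors $O(\sqrt T)$,
\begin{equation}\label{carry}
A_1(t')=T',\qquad A_0(t')=A_0(t),\qquad A_3(t')=A_3(t)+0.2T'.
\end{equation}
\end{lem}
{\bf Proof:} At a time $\tau\in[t,t']$, call a log count \textit{negligible} if it is at most $\tau-\sqrt T/4$. By (F3) its $x$ is then $O(T^{-2})$. A log count \textit{leads} if all the others of its form are negligible. It then equals $\tau+O(\log T)$, and its $x$ is $1-O(T^{-2})$. At time $t$ the leaders are $B_0,A_1,H_2,H_3,H_*$.

Call a log count \textit{open} if all those before it on its list are negligible, and \textit{shut} if one of them leads. All increments on $[t,t']$ are $O(T)$, so (F2) gives
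\[
\Delta C=\pi\Delta H+O(1)\ \text{ while $C$ is open},\qquad\Delta C=O(1)\ \text{ while $C$ is shut}.
\]

We watch the nine log counts $H_1,A_0,A_3,B_2,B_3,D_0,D_1,D_2,D_3$. At time $t$ they are at most $t-0.04T$. Let $\sigma$ be the first time in $[t,t']$ at which one of them exceeds $\tau-0.01T$, or $t'$ if there is none. A single trial changes a log count by $O(1)$, so all nine are negligible on $[t,\sigma]$. Until Step 5 is complete, all statements are restricted to $\tau\le\sigma$. In this range $H_3$ and $H_*$ lead, $D_3$, $A_0$ and $B_2$ are shut, and $A_2$ is open. Put $u=T'-\sqrt T$ and $v=T'+3\sqrt T$.

\lead{Step 1. Form 2 changes hands.} Since $A_2$ is open, $A_2=2H_2-T'+O(\log T)$. By (F3), $\max(H_2,A_2)=\tau+O(\log T)$. Therefore, up to $O(\log T)$,
\begin{equation}\label{two}
H_2=\min\big(\tau,\,(\tau+T')/2\big),\qquad A_2=\min(2\tau-T',\,\tau).
\end{equation}
So $H_2$ leads on $[t,u]$, and $A_2$ leads from $T'+\sqrt T$ on.

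\lead{Step 2. Before the shift.} On $[t,u]$ the log count $B_0$ is open. By (F1) it has gained at most $\tau-t+O(\log T)$, so
\[
H_0\le1.06T+(\tau-t)/8+O(\log T)\le\tau-0.03T .
\]
Thus $B_0$ leads and $A_1$ is open. In the same way,
\begin{equation}\label{early}
H_1\le1.06T+(\tau-t)/2+O(\log T).
\end{equation}
Since $H_2$ leads, $D_2$, $A_3$ and $B_1$ are shut. Hence $B_1$ stays negligible, $A_1$ leads, and $B_3$ is shut. This gives the grammar $S_0$ on $[t,u]$.

\lead{Step 3. Form 1 does not return to message 1.} We show that message 2 starts to reach form 1 before message 0 stops reaching it. Let $\kappa$ be the first time after $u$ at which $x(H_2)\le T^{-1/4}$. By Step 1, $\kappa\le T'+\sqrt T$. On $[u,\kappa)$ we have $1-x(A_2)\ge x(H_2)>T^{-1/4}$, and so $r(B_0)\ge T^{-1/4}/2$. Both $B_0$ and $A_1$ lead at time $u$, so by (F1) each gains $O(\sqrt T)$ on $[u,\kappa]$. By (F2), $H_0$ gains $O(T^{3/4})$ and stays negligible. Hence $A_1$ stays open, and $H_1$ gains $O(\sqrt T)$ on $[u,\kappa]$.

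At time $\kappa$ we have $x(A_2)\ge1/2$, so $e^{H_2-A_2}\le2T^{-1/4}$. As $A_2$ is open, $H_2-A_2$ never rises by more than $O(1)$. So from $\kappa$ on, $x(H_2)=O(T^{-1/4})$ and $r(B_1)=1-O(T^{-1/4})$. By (F1), $B_1$ gains at most $\tau+O(1)$. By (F2), $H_1$ therefore gains at most $\tau/8+o(T)$ after $\kappa$. Using (\ref{early}) and $T\le2T'/3$, we get for $\tau\ge\kappa$
\begin{equation}\label{late}
H_1\le0.51T+T'/2+\tau/8+o(T)\le0.84T'+\tau/8+o(T)\le\tau-0.05T .
\end{equation}

\lead{Step 4. The shift is completed.} From $T'+\sqrt T$ on, $A_2$ leads, so $B_0$ is shut and remains at most $T'+\sqrt T+O(1)$. Hence $H_0$ leads from $T'+2\sqrt T$ on. From then on $D_0$, $A_1$ and $B_3$ are shut, and
\[
u-O(\log T)\le A_1\le T'+2\sqrt T+O(1).
\]
Hence $B_1$ leads from $v$ on. After $v$, both $A_3$ and $B_1$ are open. This gives the grammar $S_1$.

\lead{Step 5. The watched counts stay low.} The shut counts $D_3,A_0,B_2$ change by $O(1)$. Since $H_3$ and $H_*$ lead, (F2) shows that a log count of form 3 or form $*$ gains at most $\pi\Delta\tau+O(\log T)$ over any interval. In particular it gains $O(\sqrt T)$ on $[u,v]$. With Steps 2 and 4 this gives, up to $O(\sqrt T)$,
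\begin{align*}
A_3&=A_3(t)+2(\tau-T')^+, & B_3&\le1.06T,\\
D_0&\le T+1.1\,(\min(\tau,T')-t), & D_1&\le0.65T+1.1\,(\tau-t),\\
D_2&\le0.75T+1.1\,(\tau-T')^+.
\end{align*}
Each right side is at most $\tau-0.035T$, because $T'-t\le0.65T$ and $t'-T'\le0.175T$. Together with Steps 2 and 3, this puts all nine watched counts below $\tau-0.02T$ on $[t,\sigma]$. So $\sigma=t'$, and (\ref{carry}) is proved.

\lead{Step 6. The new position.} We have $4/7\le T/T'\le2/3$. At time $t'$, the estimates (\ref{carry}), (\ref{two}), (\ref{late}) and those of Steps 4 and 5 give the following bounds, in units of $T'$ and up to $o(1)$:
\begin{gather*}
0.48\le A_3\le0.67,\qquad0.56\le A_0\le0.68,\qquad A_1=1,\\
H_1\le0.98,\qquad H_2=1.05,\qquad B_2,B_3\le0.71,\qquad B_0\le1,\\
D_1\le0.89,\qquad D_2\le0.61,\qquad D_3\le0.67,\qquad D_0\le0.98.
\end{gather*}
These lie strictly inside the bounds (\ref{pos}) with every subscript increased by 1. $\blacksquare$

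\section{The Three Speakers model: proof}\label{D}

{\bf Proof of Theorem \ref{t4}:} Read the forms modulo 3. The pair $(i,g)$ is uttered with probability $p_ir_{ig}x_{ig}$, where now
\[
r_{ig}=\tfrac13\big[1+(1-x_{i,g-1})+(1-x_{i,g-1})(1-x_{i,g+1})\big]\ge\tfrac13 .
\]
Lemma \ref{log} holds with the same proof, with $w_{ig}=p_i$. In particular all counts tend to infinity. Suppose $x^k\to\bar x$, and write $a_g=\bar x_{1g}=1-\bar x_{2g}$.

If $a_{g-1}=1$, then $\bar r_{1g}=1/3$ and $\bar r_{2g}\ge2/3$. As $p_1<2p_2$, (\ref{compare}) gives $a_g=0$. Likewise $a_{g-1}=0$ gives $a_g=1$. Three such steps are contradictory, so $0<a_g<1$ for all $g$. By (\ref{compare}) again, $p_1\bar r_{1g}=p_2\bar r_{2g}$. That is,
\[
\psi(a_{g-1},a_{g+1})=0,\qquad\text{where }\ \psi(a,b)=\log\frac{p_1\,[1+(1-a)(2-b)]}{p_2\,[1+a(1+b)]}.
\]
Both partial derivatives of $\psi$ are negative on $(0,1)^2$. Since $\psi(a_{g+1},a_g)=\psi(a_g,a_{g-1})$, the differences $a_{g+1}-a_g$ and $a_g-a_{g-1}$ have opposite signs or both vanish. Around a cycle of length three they must all vanish. So the only possible limit has each $a_g$ equal to the unique root of $\psi(a,a)=0$.

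On the event of convergence to this point, $y^k=(c^k_{ig}/k)$ tends to $\bar y=(p_i\bar r_{ig}\bar x_{ig})$. It satisfies (\ref{sa}) with remainder $O(1/k)$ and $F(y)=f(y)-y$, where $f_{ig}=p_ir_{ig}x_{ig}$ is computed without the $\alpha_g$. The map $f$ acts on $z_g=\log(y_{1g}/y_{2g})$ by
\[
z_g\mapsto z_g+\psi(x_{1,g-1},x_{1,g+1}),\qquad x_{1h}=1/(1+e^{-z_h}).
\]
So $DF(\bar y)$ induces a linear map $(z_g)\mapsto(-\beta z_{g-1}-\gamma z_{g+1})$ with $\beta,\gamma>0$. For $\omega=e^{2\pi\sqrt{-1}/3}$ this map has the eigenvalue $-\beta\bar\omega-\gamma\omega$, whose real part is $(\beta+\gamma)/2>0$. In the limit, failure and all six utterances have positive probability, so the noise spans $\mathbb R^6$. By the Nonconvergence Theorem the event has probability 0. $\blacksquare$

\end{document}
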